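\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\title{The largest radius of boundary feedback stabilization for Fisher's equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The zero solution of $u_t=u_{xx}+\alpha u-\beta u^2$ on $(0,1)$, with $\alpha,\beta>0$, can be locally stabilized by a Dirichlet feedback at one end, however large $\alpha$ is. We find the largest possible radius of the $L^2$ ball of initial data in this result. As $\alpha\to\infty$ it is $(c_*+o(1))\beta^{-1}\alpha^{3/4}e^{-\sqrt\alpha/2}$, where $c_*>0$ is an absolute constant. A static, discontinuous, piecewise affine feedback attains this asymptotic radius with any prescribed decay rate, while slightly larger balls contain data that blow up under every locally bounded control. On this scale the stabilizable data form asymptotically a half-space. For a smooth bounded domain of inradius $R$ in $\mathbb R^d$, controlled on its whole boundary, the largest radius in $L^q$ ($2\le q<\infty$, $q>d/2$) is $\beta^{-1}e^{-R\sqrt\alpha/2}$ up to powers of $\alpha$. We find the exact power when a largest inscribed ball has nondegenerate contact with the boundary.
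\end{abstract}

\section{Introduction}

This paper concerns the controlled Fisher equation
\begin{equation}\label{fisher}
\begin{cases}
u_t=u_{xx}+\alpha u-\beta u^2,&0<x<1,\ t>0,\\
u(0,t)=0,\quad u(1,t)=U(t),&t>0,\\
u(x,0)=u_0(x),&0<x<1,
\end{cases}
\end{equation}
with $\alpha,\beta>0$ and a locally bounded control $U$ of either sign. The zero solution is unstable when $\alpha>\pi^2$. We ask for the largest $\delta$ for which a feedback can enforce the $L^2$ estimate
\begin{equation}\label{decay}
\|u(t)\|\le Ce^{-\mu t}\|u_0\|,\qquad t\ge0,
\end{equation}
for all $\|u_0\|\le\delta$.

Boundary stabilization of parabolic equations through their unstable modes goes back to Triggiani \cite{Tr}. Explicit feedbacks of this kind were found by Barbu \cite{Ba} and Munteanu \cite{Mu}. Xiao and Zhang \cite{XZ} obtained local stabilization at any rate for a wide class of one-dimensional equations, and quantitative versions of the modal method are developed in \cite{XXZ}. Global stabilization is known for classes of nonlinearities that have linear growth or are dissipative \cite{KK,KF,XZ}. Fisher's nonlinearity is of neither type, because negative solutions can blow up. Regions of attraction of particular controllers are estimated in \cite{BMWK}. Grigoriev and Handel \cite{GH} used scaling arguments and simulations to explain why localized linear control of a large unstable system tolerates only exponentially small disturbances. The form of the nonlinearity matters here: for a cubic source, L\"u and Wang \cite{LW} recently proved global null controllability from one end.

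For (\ref{fisher}) itself, local stabilization was proved by backstepping in \cite{Yu}. Liu, Hu and Munteanu \cite[Theorem 3.1]{LHM} then proved (\ref{decay}) for every $\alpha$ with an explicit finite-dimensional linear feedback and an unspecified $\delta>0$. We know of no earlier result that determines the best possible $\delta$, even at the level of its exponential rate as $\alpha\to\infty$.

We show that the best radius is
\[
(c_*+o(1))\,\beta^{-1}\alpha^{3/4}e^{-\sqrt\alpha/2}\qquad(\alpha\to\infty),
\]
with an absolute constant $c_*\in(0,\infty)$. It is attained, for every $\mu>0$, by a static feedback that coincides near zero with the one in \cite{LHM}. No control law of any kind does asymptotically better. For data whose norm is of this order, the outcome is decided, outside an asymptotically thin layer, by the single moment $\int_0^1u_0(x)\,xe^{-\sqrt\alpha x^2/2}dx$. We also find the exponential rate of the best radius in subcritical $L^q$ spaces on every smooth bounded domain controlled on its whole boundary, and its exact order under a nondegeneracy condition.

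The mechanism is a race. A negative perturbation near $x=0$ grows like $e^{\alpha t}$. The most the control can do to prevent blow-up is to send a positive front from $x=1$, and this front needs time about $1/(2\sqrt\alpha)$ to cross the interval. This explains the exponential factor. The power of $\alpha$ and the constant depend on Bramson's logarithmic delay \cite{Br} and on the collision of the front with the perturbation. If the front wins, the state can be led back to zero along steady states.

Our feedback is piecewise affine and discontinuous. Each piece uses finitely many modes, but the choice of the piece depends on the whole state. Decay in $H^1$ is obtained only after the switching has ended. We do not estimate $C$ in (\ref{decay}), and we have no closed formula for $c_*$.

Section 2 constructs the feedback. It combines the paths of steady states of Coron and Tr\'elat \cite{CT} (see also \cite{PTZ}) with the patchy feedbacks of Ancona and Bressan \cite{AB}. The idea of first making the solution nonnegative appears in Le Balc'h \cite{LB}. Section 3 states and proves the main results. Its principal step is a comparison between solutions on intervals of different lengths, which gives the existence of $c_*$. Section 4 contains examples, and the Appendix proves three auxiliary lemmas.

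\section{Stabilization along a path of steady states}

We treat the equation
\begin{equation}\label{gen}
u_t=\Delta u+\alpha u-\beta u^2\ \text{ in }\Omega,\qquad u=U\ \text{ on }\Gamma,\qquad u=0\ \text{ on }\partial\Omega\setminus\Gamma,
\end{equation}
with $\alpha>1$, in two cases:
\begin{itemize}
\item[(I)] $d=1$, $\Omega=(0,1)$, $\Gamma=\{1\}$ and $q=2$;
\item[(II)] $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $d\ge1$, $\Gamma=\partial\Omega$, $2\le q<\infty$ and $q>d/2$.
\end{itemize}
We write $\|\cdot\|$ for the $L^q$ norm and $\langle\cdot,\cdot\rangle$ for the integral of a product. A \emph{control} is a measurable function that is bounded on $\Gamma\times(0,t)$ for every $t$.

We use the standard local theory in subcritical Lebesgue spaces \cite[Section 15]{QS}. It applies after subtracting the solution of the heat equation with the same boundary values. Each $u_0\in L^q$ has a unique maximal mild solution, continuous in $L^q$ and depending continuously on $u_0$. This solution is locally bounded for $t>0$, is smooth away from $\Gamma$, and satisfies $\|u(t)\|_\infty=O(t^{-d/(2q)})$ as $t\to0$. Either it is global or $\|u(t)\|$ blows up in finite time. The same holds under the affine feedbacks below. For prescribed controls the comparison principle holds.

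The local existence time depends on $u_0$ only through its norm, and the heat semigroup is compact. This gives the following \emph{weak continuity}. Fix the control and $t>0$, let $u_{0,k}\rightharpoonup u_0$, and suppose that $u$ exists on $[0,t]$. Then for large $k$ the $u_k$ exist and are uniformly bounded in $L^q$ on $[0,t]$, and $u_k(t)\to u(t)$ in norm.

Put $L=\sqrt\alpha$. The function $v(y,t)=(\beta/\alpha)u(y/L,t/\alpha)$ solves
\begin{equation}\label{kpp}
v_t=\Delta v+v-v^2\quad\text{in }L\Omega,\qquad \|v_0\|=\beta L^{d/q-2}\|u_0\|.
\end{equation}
We denote its boundary control by $V$.

We first connect zero to a positive steady state. The ordinary differential equation $P''+P-P^2=0$ has the first integral $P'^2+P^2-\frac23P^3$.

In case (I), let $P_a$ be the solution with $P_a(0)=0$ and $P_a'(0)=a$. For $0\le a\le3^{-1/2}$ it stays in $[-\frac12,1]$. For $a>3^{-1/2}$ it is increasing for $y\ge0$ and reaches the value $L>1$ at
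\[
y=\int_0^L\Big(a^2-\xi^2+\tfrac23\xi^3\Big)^{-1/2}d\xi .
\]
This integral decreases continuously from $\infty$ to $0$ as $a$ increases. Hence exactly one $a_1\ge0$ gives $P_{a_1}(L)=L$, and all $P_a$ with $0\le a\le a_1$ exist on $[0,L]$. In particular, $p=P_{a_1}$ is the only nonnegative steady state for the control $V\equiv L$. Set
\[
\Phi_\sigma(x)=\frac\alpha\beta P_{\sigma a_1}(Lx)\quad(0\le\sigma\le1),\qquad \bar U=\frac{\alpha^{3/2}}\beta .
\]
In case (II), let $P^\sigma$ be the solution with $P^\sigma(0)=\sigma\in[0,1]$ and zero derivative at $0$. It stays in $[-\frac12,1]$. Set $\Phi_\sigma(x)=(\alpha/\beta)P^\sigma(Lx_1)$ and $\bar U=\alpha/\beta$.

In both cases $\sigma\mapsto\Phi_\sigma$ is a path of steady states, continuous in $L^\infty$, with $\Phi_0=0$ and $\Phi_1|_\Gamma=\bar U$. The next lemma is the classical modal construction \cite{Tr}, made uniform along the path.

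\begin{lemma}\label{local}
Let $\mu>0$. There are $C_0\ge1$, $\rho>0$ and linear feedbacks $F_\sigma$ of finite rank, $0\le\sigma\le1$, such that the law
\begin{equation}\label{law}
U=\Phi_\sigma|_\Gamma+F_\sigma(u-\Phi_\sigma)
\end{equation}
gives $\|u(t)-\Phi_\sigma\|\le C_0e^{-\mu t}\|u_0-\Phi_\sigma\|$ for all $t\ge0$ whenever $\|u_0-\Phi_\sigma\|\le\rho$.
\end{lemma}

\begin{proof}
Fix $\sigma$. Let $\lambda_j,e_j$ be the Dirichlet eigenvalues and eigenfunctions of $-\Delta-\alpha+2\beta\Phi_\sigma$, and choose $N$ with $\lambda_j>3\mu$ for $j>N$. If $h$ solves the linearized equation with boundary value $H$ on $\Gamma$, then $h_j=\langle h,e_j\rangle$ satisfies
\[
h_j'=-\lambda_jh_j-\int_\Gamma H\,\partial_\nu e_j .
\]
No eigenfunction has vanishing normal derivative on all of $\Gamma$. By the Hautus test, there is a linear feedback $H=Fh$, depending only on $h_1,\dots,h_N$ and taking values in the span of $\partial_\nu e_1,\dots,\partial_\nu e_N$, under which these coefficients are $O(e^{-3\mu t}\|h(0)\|_{L^1})$. The same bound then holds for $H$ and $H_t$. Subtract a smooth lifting of $H$ and use the Dirichlet semigroup on the remaining modes. This shows that the closed-loop semigroup has norm at most $Ce^{-2\mu t}$ on $L^q$, and at most $Ct^{-d/(2q)}e^{-2\mu t}$ from $L^{q/2}$ to $L^q$.

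Now use the same $F$ at a parameter $\sigma'$. Then $h=u-\Phi_{\sigma'}$ solves this closed-loop equation with source $2\beta(\Phi_\sigma-\Phi_{\sigma'})h-\beta h^2$. By Duhamel's formula, $X(t)=\sup_{t'\le t}e^{\mu t'}\|h(t')\|$ satisfies
\[
X\le C\|h(0)\|+C\big(\|\Phi_\sigma-\Phi_{\sigma'}\|_\infty+X\big)X .
\]
A continuity argument gives the assertion uniformly for $\sigma'$ near $\sigma$. A finite covering of $[0,1]$ completes the proof.
\end{proof}

In case (I), the feedback of \cite{LHM} with spectral threshold larger than $3\mu$ is of the form used in this proof, so we may take it as $F_0$.

Choose $0=\sigma_0<\dots<\sigma_n=1$ with $\|\Phi_{\sigma_i}-\Phi_{\sigma_{i-1}}\|\le\rho/2$. We call (\ref{law}) with $\sigma=\sigma_i$ the $i$-th law, and $U=\bar U$ the $(n+1)$-st law. For $i\le n$, let $\mathcal O_i$ be the set of data whose solution under the $i$-th law is global and satisfies
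\[
\|u(t)-\Phi_{\sigma_i}\|\le C_0\rho\, e^{-\mu t}\qquad(t\ge0).
\]
This set is closed, is forward invariant under the $i$-th law, and contains the ball of radius $\rho$ about $\Phi_{\sigma_i}$. Let $\iota(u)$ be the least $i$ with $u\in\mathcal O_i$, and put $\iota(u)=n+1$ if there is none. Our feedback is
\begin{equation}\label{feedback}
U=\mathcal F(u)=\begin{cases}\Phi_{\sigma_i}|_\Gamma+F_{\sigma_i}(u-\Phi_{\sigma_i}),&\iota(u)=i\le n,\\ \bar U,&\iota(u)=n+1.\end{cases}
\end{equation}
A \emph{closed-loop solution} is a solution of (\ref{gen}), (\ref{feedback}) for which $t\mapsto\iota(u(t))$ is right-continuous. It is unique, because a single law applies on a right neighborhood of each time.

Let $\mathcal B$ be the set of data whose solution with the constant control $\bar U$ is global and converges to $\Phi_1$.

\begin{theorem}\label{patch}
For every weakly compact set $\mathcal K\subset\mathcal B$ there is $C$ such that each $u_0\in\mathcal K$ has a global closed-loop solution satisfying (\ref{decay}). This solution switches at most $n+1$ times. In case (I) there is also $t_*$, depending on $\mathcal K$, such that $\|u(t)\|_{H^1}\le Ce^{-\mu t}\|u_0\|$ for $t\ge t_*$.
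\end{theorem}

\begin{proof}
If $\iota(u_0)=n+1$, follow the constant control until the solution first meets the closed set $\bigcup_i\mathcal O_i$. This happens at the latest when it comes within distance $\rho$ of $\Phi_1$. By weak continuity and compactness, this time and the norm of the solution up to it are bounded uniformly on $\mathcal K$.

From a state of index $i\in\{1,\dots,n\}$, the $i$-th law keeps the index equal to $i$ until the solution first meets the closed set $\bigcup_{j<i}\mathcal O_j$. This takes a positive time, which is at most $\mu^{-1}\log(2C_0)$ by the choice of the $\sigma_i$. So the solution is uniformly bounded, enters $\mathcal O_0$ by a uniform time $t_1$, and remains there. Hence $\|u(t)\|\le Ce^{-\mu t}$, which gives (\ref{decay}) when $\|u_0\|>\rho$. When $\|u_0\|\le\rho$, Lemma \ref{local} applies directly.

In case (I), for $t>t_1$ we have $|U|+|U'|\le C\|u\|$ by the equations for the first $N$ modes. Thus $u-xU$ solves the Dirichlet heat equation with a source bounded in $L^1$ by $C\|u\|$. The heat semigroup has norm $O(t^{-3/4})$ from $L^1$ to $H^1$. Duhamel's formula on $[t-1,t]$ gives the last assertion with $t_*=t_1+1$.
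\end{proof}

\section{Stabilization on the largest ball}

Let $\delta^*$ be the supremum of all $\delta$ such that every $u_0$ with $\|u_0\|\le\delta$ has a control for which the solution is global and tends to zero. No feedback that generates controls in our sense can stabilize a larger ball. Put
\[
r_\alpha=\beta^{-1}\alpha^{3/4}e^{-\sqrt\alpha/2},\qquad g_\alpha(x)=2\pi^{-1/4}\alpha^{3/8}\,x\,e^{-\sqrt\alpha x^2/2}.
\]
The function $g_\alpha$ has norm one in $L^2(0,\infty)$, and its norm in $L^2(0,1)$ tends to one.

\begin{theorem}\label{main}
Consider case (I). There is an absolute constant $c_*\in(0,\infty)$ with the following property. For all $K,\varepsilon>0$ there is $\alpha_0$ such that, for $\alpha\ge\alpha_0$ and $\beta,\mu>0$:
\begin{itemize}
\item[(i)] under the feedback (\ref{feedback}), estimate (\ref{decay}) and the $H^1$ estimate of Theorem \ref{patch} hold, with constants independent of $u_0$, whenever
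\[
\|u_0\|\le Kr_\alpha,\qquad\langle u_0,g_\alpha\rangle\ge-(c_*-\varepsilon)r_\alpha;
\]
\item[(ii)] for every control, the solution blows up no later than $t=\alpha^{-1/2}$ whenever
\[
\|u_0\|\le Kr_\alpha,\qquad\langle u_0,g_\alpha\rangle\le-(c_*+\varepsilon)r_\alpha.
\]
\end{itemize}
In particular, (\ref{decay}) holds on the ball of radius $(c_*-\varepsilon)r_\alpha$ for large $\alpha$, and $\delta^*/r_\alpha\to c_*$ as $\alpha\to\infty$.
\end{theorem}

In case (II), let $R$ be the inradius of $\Omega$. We call $\Omega$ \emph{nondegenerate} if, with the origin at the center of some largest inscribed ball, there are a finite set $\Theta$ of unit vectors and $c_0>0$ such that
\begin{equation}\label{nd}
|x|\ge R+c_0\operatorname{dist}(x/|x|,\Theta)^2\qquad(x\in\partial\Omega).
\end{equation}
This holds if that ball touches $\partial\Omega$ at finitely many points and all principal curvatures there are less than $1/R$.

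\begin{theorem}\label{multi}
Consider case (II), and put
\[
\tilde r_\alpha=\beta^{-1}\alpha^{\frac58-\frac d{4q}}e^{-R\sqrt\alpha/2}.
\]
There are $c_1,c_2,\alpha_0>0$, depending only on $\Omega$ and $q$, such that, for $\alpha\ge\alpha_0$ and $\beta,\mu>0$:
\begin{itemize}
\item[(i)] the feedback (\ref{feedback}) gives (\ref{decay}) on the ball of radius $c_1\tilde r_\alpha$;
\item[(ii)] some $u_0$ with $\|u_0\|\le c_2\alpha^{(d-1)/6}\tilde r_\alpha$ blows up for every control. If $\Omega$ is nondegenerate, the factor $\alpha^{(d-1)/6}$ can be omitted, so that $c_1\tilde r_\alpha\le\delta^*\le c_2\tilde r_\alpha$.
\end{itemize}
\end{theorem}

From now on we work with (\ref{kpp}). We first collect the tools common to both proofs.

If $v$ is a solution of either sign, then $\theta v$ is a subsolution for $0\le\theta\le1$ and a supersolution for $\theta\ge1$. A sum of nonnegative supersolutions is a supersolution. A solution with control at most $M$, where $M\ge1$, is bounded above by $M+(1-e^{-t})^{-1}$, so it exists as long as it stays bounded below. In case (I), every solution satisfies the Keller--Osserman bound
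\begin{equation}\label{ko}
v(y,t)\le\frac1{1-e^{-t}}+\frac6{(L-y)^2},
\end{equation}
because the right side is a supersolution.

Suppose that $v$ has a constant control $M\ge1$. We write $w\ge0$ for the solution with the same control and zero initial datum. Then $z=w-v$ vanishes on the boundary and satisfies
\begin{equation}\label{z}
z_t=\Delta z+(1-2w+z)z,\qquad |z(t)|\le\exp\Big(t+\int_0^t\|z\|_\infty\Big)S(t)|v_0|,
\end{equation}
where $S$ is the Dirichlet heat semigroup.

Let $W(x,t)$ solve (\ref{kpp}) on $\mathbb R$ with initial datum $\mathbf 1_{\{x<0\}}$. Let $\phi$ be a traveling wave of speed $2$, so that $\phi''+2\phi'+\phi-\phi^2=0$, $\phi'<0$, $\phi(-\infty)=1$, and $\phi(x)=O(xe^{-x})$ at $+\infty$. Put
\[
m(t)=2t-\tfrac32\log(1+t),\qquad\text{so that }\tfrac12\le m'\le2 .
\]
We use two classical facts.
\begin{itemize}
\item[(B)] (Bramson \cite{Br}.) Let $\tilde W$ solve (\ref{kpp}) on $\mathbb R$ with an initial datum that takes values in $[0,1]$, equals $1$ near $-\infty$, and is $O(e^{-2x})$ at $+\infty$. Then $\tilde W(m(t)+\cdot,t)$ converges uniformly to a translate of $\phi$.
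\item[(S)] (\cite{KPP}; see also \cite{Br}.) The function $W(\cdot,t)$ is decreasing and steeper than $\phi$. That is, if a translate of $\phi$ equals $\frac12$ at the same point as $W(\cdot,t)$, then it lies above $W(\cdot,t)$ to the right of that point and below it to the left.
\end{itemize}
By (B), the point in (S) is $m(t)+O(1)$. Consequently
\begin{equation}\label{tails}
W(m(t)+x,t)\le Ce^{-3x/4}\quad(x\in\mathbb R,\ t>0),\qquad\lim_{x\to\infty}\inf_{t>0}W(m(t)-x,t)=1.
\end{equation}
Comparison with the heat equation also gives $W\ge\frac12$ for $x\le0$.

For $M\ge1$, let $W_M$ be the solution on $x>0$ with zero initial datum and $W_M(0,t)=M$. By comparison,
\begin{equation}\label{WM}
W\le W_M\le1+6x^{-2},\qquad W_M(x,t)\le14\,W(x-1,t)\quad(x\ge1).
\end{equation}
Lemma \ref{front} in the Appendix shows that the translate $\phi$ can be chosen so that
\begin{equation}\label{conv}
W_M(m(t)+x,t)\to\phi(x)\quad\text{locally uniformly in $x$, as }\min\{M,t\}\to\infty.
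\end{equation}
We fix this translate.

The next three lemmas concern case (I), with $L\ge3$. Define $T$ by $m(T)=L$ and write $s=t-T$. Then
\begin{equation}\label{T}
e^T=(1+T)^{3/4}e^{L/2},\qquad T\le2L,\qquad T/L\to\tfrac12 .
\end{equation}
Since $w(y,t)+W_M(L+y,t)$ is a supersolution, comparison gives
\begin{equation}\label{mirror}
W_M(L-y,t)-W_M(L+y,t)\le w(y,t)\le W_M(L-y,t).
\end{equation}
For $0<t\le T$ we have $|s|/2\le L-m(t)\le2|s|$. Hence (\ref{tails}), (\ref{WM}) and (\ref{mirror}) give
\begin{equation}\label{w}
w\le Ce^{3s/16}\ \text{ for }y\le\tfrac14(1+|s|),\qquad w\ge1-\varepsilon\ \text{ for }y\ge2|s|+Y(\varepsilon).
\end{equation}
Here $\varepsilon>0$ is arbitrary, and $C$ and $Y(\varepsilon)$ do not depend on $L$ or $M$. The Dirichlet heat kernel of the half-line,
\[
G(y,y',t)=(4\pi t)^{-1/2}\big(e^{-(y-y')^2/4t}-e^{-(y+y')^2/4t}\big),
\]
dominates the kernel of $S(t)$. It satisfies $\|G(y,\cdot,t)\|_{L^2(0,\infty)}\le\min\{t^{-1/4},yt^{-3/4}\}$.

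\begin{lemma}\label{bound}
There is an absolute constant $C_1$ with the following property. Let $K>0$ and $s_0\ge1$ satisfy $C_1Ke^{-s_0/16}\le\frac14$. Let $L$ be large in terms of $K$ and $s_0$, let $M\ge1$, and let $\eta=\|v_0\|\le Ke^{-L/2}$. Then $v$ exists on $[0,T-s_0]$, and
\begin{align}
|z(y,t)|&\le e^9\eta\, e^t\min\{t^{-1/4},yt^{-3/4}\}&&(0<t\le T-s_0),\label{z1}\\
|z(y,t)|&\le C_1Ke^{-y/4+s/16}&&(1\le t\le T-s_0).\label{z2}
\end{align}
\end{lemma}

\begin{proof}
Since $\eta$ is small, (\ref{z}) and a continuity argument give $\int_0^1\|z\|_\infty\le1$ and $\|z(1)\|_\infty\le e^2\eta$. At $t=1$ we have $e^{-y/4+s/16}\ge e^{-3L/8}$ on $[0,L]$. So (\ref{z2}) holds at $t=1$ if $C_1\ge e^2$.

Suppose that
\begin{equation}\label{boot}
\|z(t)\|_\infty\le\tfrac12e^{(s+s_0)/16}
\end{equation}
on an interval $[1,t_1]$ with $t_1\le T-s_0$. Then $\int_0^{t_1}\|z\|_\infty\le9$, which gives (\ref{z1}) up to $t_1$. For $t\ge1$ we have $(1+T)/t\le2+|s|$. By (\ref{T}), in the region $y\le2|s|+Y(\frac14)$ we therefore get
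\[
|z|\le CK(1+|s|)^2e^s\le C_1Ke^{-y/4+s/16}
\]
with an absolute $C_1$, because $e^{-y/4+s/16}\ge ce^{9s/16}$ there.

In the remaining region $w\ge\frac34$ and $|z|\le\frac12$, so $1-2w+z\le0$. The right side of (\ref{z2}) solves the heat equation and dominates $|z|$ on the parabolic boundary of this region. By the maximum principle, (\ref{z2}) holds everywhere up to $t_1$. It improves (\ref{boot}) by a factor of two, so the argument continues up to $T-s_0$.
\end{proof}

Let $\tilde g_L(y)=2\pi^{-1/4}L^{-3/4}ye^{-y^2/2L}$ be the rescaled $g_\alpha$. Then
\begin{equation}\label{dict}
e^{L/2}\|v_0\|=\|u_0\|/r_\alpha,\qquad e^{L/2}\langle v_0,\tilde g_L\rangle=\langle u_0,g_\alpha\rangle/r_\alpha .
\end{equation}
A \emph{family of amplitude} $A\in\mathbb R$ is a sequence of solutions $v_n$ on $(0,L_n)$, with $L_n\to\infty$ and constant controls $M_n\ge L_n$, such that for some $K$
\[
\|v_n(0)\|\le Ke^{-L_n/2},\qquad -e^{L_n/2}\langle v_n(0),\tilde g_{L_n}\rangle\to A .
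\]
The family \emph{survives} if every $v_n$ exists for $0\le t\le L_n$. Note that $L_n-T_n\to\infty$.

\begin{lemma}\label{limit}
Consider a family of amplitude $A$, and let $s_0$ be as in Lemma \ref{bound}. Along a subsequence, $v_n(y,T_n+s)$ and its $y$-derivative converge locally uniformly on $[0,\infty)\times(-\infty,-s_0]$. The limit $\mathcal V$ is a bounded solution with $\mathcal V(0,s)=0$. With $b=(32\pi)^{-1/4}$ and some $C,c>0$, it satisfies
\begin{gather}
\mathcal V\ge-Ce^{s/16},\qquad|\mathcal V(y,s)-\phi(-y-2s)|\le C(1+y)e^s,\label{l1}\\
|\mathcal V(y,s)-\phi(-y-2s)+bAye^s|\le Ce^{(1+c)s}\qquad(y\le|s|/16).\label{l2}
\end{gather}
\end{lemma}

\begin{proof}
We omit the index $n$. Compactness and boundedness follow from (\ref{ko}), (\ref{z2}) and parabolic regularity. For fixed $s$ we have $L=m(T+s)-2s+o(1)$. By (\ref{conv}) and (\ref{mirror}), every limit of $w(y,T+s)$ differs from $\phi(-y-2s)$ by at most $\phi(y-2s)\le Ce^{3s/2}$. Together with (\ref{z1}), (\ref{z2}) and $w\ge0$, this gives (\ref{l1}).

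To prove (\ref{l2}), put $\zeta=e^{-t}z$, so that $\zeta_t-\zeta_{yy}=(z-2w)\zeta$. Fix $s\le-s_0$ and $y\le|s|/16$, and let $t=T+s$. Choose a smooth $\xi$ with $0\le\xi\le1$, equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\infty)$. For $0<t'<t$ write $\tau=T-t'\ge|s|$ and set
\[
H(y',t')=G(y,y',t-t')\,\xi(y'/\tau).
\]
Integration by parts gives
\[
\zeta(y,t)=-\langle H(\cdot,0),v_0\rangle+\int_0^t\!\!\int_0^{\tau/4}\big[H_{t'}+H_{y'y'}+(z-2w)H\big]\zeta\,dy'dt' .
\]
The function $H_{t'}+H_{y'y'}$ vanishes unless $y'\ge\tau/8$. There $y'-y\ge\tau/16$ and $t-t'\le\tau$, so it is $O(e^{-c\tau})$. By (\ref{w}) and Lemma \ref{bound}, on the domain of integration
\[
|z-2w|\le Ce^{-\tau/16}\max\{1,t'^{-1/4}\},\qquad|\zeta|\le C\eta\min\{t'^{-1/4},\tau t'^{-3/4}\}.
\]
Since $\int H\,dy'\le1$, the double integral is bounded in absolute value by
\[
C\eta\int_0^t\tau^2e^{-c\tau}t'^{-3/4}dt'\le C\eta\,T^{-3/4}e^{cs/2}.
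\]
Removing the cutoff from $H(\cdot,0)$ costs $O(\eta e^{-cT})$. By (\ref{T}) we have $\eta e^tT^{-3/4}\le2Ke^s$. Therefore
\[
z(y,T+s)=-e^se^{L/2}(1+T)^{3/4}\langle G(y,\cdot,T+s),v_0\rangle+O(e^{(1+c/2)s}).
\]
The function $G_y(0,y',t)=(2\sqrt\pi)^{-1}t^{-3/2}y'e^{-y'^2/4t}$ has norm $bt^{-3/4}$ in $L^2(0,\infty)$. Rescaling $y'$ by $\sqrt t$ and using $T/L\to\frac12$, we get
\[
(1+T)^{3/4}G(y,\cdot,T+s)-by\,\tilde g_L\to0\quad\text{in }L^2(0,\infty).
\]
So the main term above tends to $bAye^s$. This proves (\ref{l2}), with a smaller $c$.
\end{proof}

\begin{lemma}\label{compare}
Suppose that some family of amplitude $\hat A$ survives. Then every family of amplitude $A<\hat A$ with $M_n=L_n$ contains a solution that is global and converges to the steady state $p$ on its interval.
\end{lemma}

\begin{proof}
Denote the surviving family by $\hat v_k$, with parameters $\hat L_k,\hat T_k$, and the other family by $v_n$. Choose a common $s_0$ and pass to subsequences with limits $\hat{\mathcal V}$ and $\mathcal V$.

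We first show that the limits are ordered. The bounded function $D=\hat{\mathcal V}-\mathcal V$ solves $D_s=D_{yy}+(1-\mathcal V-\hat{\mathcal V})D$. By (\ref{l1}), the coefficient is at most $1+Ce^{s/16}$. Thus, for $s'<s\le-s_0$,
\begin{align*}
D(y,s)&\le Ce^{s-s'}\int_0^\infty G(y,y',s-s')D_+(y',s')\,dy'\\
&\le Ce^s\Big(e^{cs'}+\int_{|s'|/16}^\infty G(y,y',s-s')(1+y')\,dy'\Big).
\end{align*}
The second line uses (\ref{l1}), (\ref{l2}) and $A<\hat A$. Letting $s'\to-\infty$ gives $D\le0$. By (\ref{l2}), $D(1,s)<0$ for very negative $s$. Put $a=\mathcal V(\cdot,-s_0)$ and $\hat a=\hat{\mathcal V}(\cdot,-s_0)$. The strong maximum principle and Hopf's lemma give $a>\hat a$ on $(0,\infty)$ and $a'(0)>\hat a'(0)$.

We now transfer this ordering to finite intervals. Put $a_n=v_n(\cdot,T_n-s_0)$ and $\hat a_k=\hat v_k(\cdot,\hat T_k-s_0)$. By (\ref{w}) and (\ref{z2}), for each $\varepsilon>0$ there is $Y_\varepsilon$ such that
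\begin{equation}\label{far}
a_n(y),\ \hat a_k(y)\ge1-\varepsilon/2\quad\text{for }y\ge Y_\varepsilon
\end{equation}
on their respective intervals. In particular, $\hat a$ is positive outside a compact set. So we can fix $\varepsilon\in(0,1)$ for which
\[
a-(1-\varepsilon)\hat a=(a-\hat a)+\varepsilon\hat a
\]
is positive on $(0,\infty)$ and has positive derivative at $0$. By convergence in $C^1$, we have $a_n\ge(1-\varepsilon)\hat a_k$ on $[0,Y_\varepsilon]$ for all large $n$ and $k$.

Fix such an $n$. For all large $k$, (\ref{ko}) gives
\[
(1-\varepsilon)\hat v_k\le1-\varepsilon/2\quad\text{on }[0,L_n]\times[\hat T_k-s_0,\hat L_k].
\]
Hence, by (\ref{far}), the subsolution $(1-\varepsilon)\hat v_k(\cdot,\hat T_k-s_0+t)$ starts below $a_n$ on all of $[0,L_n]$ and stays below $1$ at $y=L_n$. It follows that the solution on $(0,L_n)$ with datum $a_n$ and control $1$ exists for $t\le\hat L_k-\hat T_k$. Letting $k\to\infty$ shows that this solution is global. By Lemma \ref{dich} in the Appendix, the solution with datum $a_n$ and control $L_n$ is global and converges to $p$. This solution is a time shift of $v_n$.
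\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $c_*$ be the supremum of the amplitudes of surviving families. This definition involves none of the parameters.

To see that $c_*>0$, take $M=L$ and $v_0=-Ke^{-L/2}\tilde g_L$ with $K>0$ small. Lemma \ref{bound} applies with $s_0=1$ and gives $|z(y,T-1)|\le CK\min\{y,1\}$ with an absolute $C$. At $t=T-1$, the left side of (\ref{mirror}) converges in $C^1_{\rm loc}$ to $\phi(2-y)-\phi(2+y)$. Together with (\ref{w}), this gives $w(y,T-1)\ge c\min\{y,1\}$ for large $L$. Thus $v(T-1)\ge0$ if $K$ is small enough, and $v$ is global. We obtain a surviving family of amplitude $K$.

To see that $c_*<\infty$, let $\chi$ be the first test function in Lemma \ref{kaplan}. For large $T$ we have $\chi(y,0)\ge cT^{-3/2}y$ on $[0,\sqrt T]$, so $\|\chi(\cdot,0)\|\ge cT^{-3/4}$. Take $M=L$ and
\[
v_0=-K_1e^{-L/2}\chi(\cdot,0)/\|\chi(\cdot,0)\| .
\]
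Then $v\le w$, and $-\langle v_0,\chi(\cdot,0)\rangle\ge cK_1e^{-T}$ by (\ref{T}). By (\ref{w}), Lemma \ref{kaplan} applies with $\bar w=w$. If $K_1$ is a large absolute constant, it shows that these solutions blow up for all large $L$. They contain a family of amplitude at most $K_1$. Lemma \ref{compare} therefore gives $c_*\le K_1$.

We now prove (i). Suppose that, along a sequence $\alpha\to\infty$, the set of data in (i) contains a point outside $\mathcal B$. By (\ref{dict}), a subsequence gives a family with $M_n=L_n$ and amplitude at most $c_*-\varepsilon$, none of whose members converges to $p$. This contradicts Lemma \ref{compare}. So for large $\alpha$ the set lies in $\mathcal B$. It is weakly compact, and Theorem \ref{patch} applies.

Suppose that (ii) fails along a sequence $\alpha\to\infty$. The rescaled solutions then exist on $[0,L_n]$ for some controls $V_n$. Choose $M_n\ge L_n$ larger than the bound of $V_n$ on this interval. By comparison, the solutions with the same data and the controls $M_n$ also exist on $[0,L_n]$. A subsequence is a surviving family of amplitude at least $c_*+\varepsilon$, which is impossible.

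Neither $\beta$ nor $\mu$ occurs in (\ref{kpp}), so $\alpha_0$ depends only on $K$ and $\varepsilon$. The last assertion of the theorem follows from (i) with the Cauchy--Schwarz inequality, and from (ii) with $u_0=-(c_*+2\varepsilon)r_\alpha g_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
Constants may now depend on $\Omega$ and $q$, and $L$ is large.

(i) Take $M=1$ and define $T$ by $m(T)=RL$. Then $T$ is of order $L$, and $e^T$ is of order $L^{3/4}e^{RL/2}$. We claim that $w(\cdot,T)\ge c>0$ in $L\Omega$.

Given a point of $L\Omega$, choose coordinates $(y_1,y')$ in which a nearest boundary point is the origin and the given point is $(\ell,0)$, with $0<\ell\le RL$. There is an exterior tangent ball of radius $\kappa L$ at the origin, where $\kappa>0$ depends only on $\Omega$. It contains the disc $\{y_1=-1,\ |y'|\le\sqrt{\kappa L}\}$. Let $\psi$ be the first Dirichlet eigenfunction of the unit ball of $\mathbb R^{d-1}$, with eigenvalue $\nu$ and $\psi(0)=\max\psi=1$. For $d=1$ put $\psi=1$ and $\nu=0$. The function
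\[
W(y_1+1,t)\,e^{-\nu t/(\kappa L)}\,\psi\big(y'/\sqrt{\kappa L}\big)
\]
is a subsolution in $L\Omega\cap\{y_1>-1,\ |y'|<\sqrt{\kappa L}\}$. It vanishes initially and on the side of the cylinder, and it is at most $1$ on $\partial(L\Omega)$. Hence
\[
w((\ell,0),T)\ge W(m(T)+1,T)\,e^{-\nu T/(\kappa L)}\ge c
\]
by (B), which proves the claim.

As long as $\int_0^t\|z\|_\infty\le1$, (\ref{z}) gives $\|z(t)\|_\infty\le C\|v_0\|e^tt^{-d/(2q)}$. Since $d<2q$, the integral of this bound over $(0,T)$ is at most $C\|v_0\|e^TT^{-d/(2q)}$. Therefore, if
\begin{equation}\label{small}
\|v_0\|\le c'L^{\frac d{2q}-\frac34}e^{-RL/2}
\end{equation}
with $c'$ small, then $v$ exists up to $T$ and $v(T)=w(T)-z(T)\ge0$. Afterwards
\[
w(t)\le v(T+t)\le(1-e^{-t})^{-1}.
\]
The function $w$ increases to a steady state with values in $[0,1]$ and boundary value $1$. This steady state is superharmonic, so it equals $1$. Thus $v\to1$. By (\ref{kpp}), the ball (\ref{small}) corresponds to $\|u_0\|\le c'\tilde r_\alpha$. It lies in $\mathcal B$, and Theorem \ref{patch} applies.

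(ii) Put the origin at the center of a largest inscribed ball, chosen as in (\ref{nd}) if $\Omega$ is nondegenerate. We bound the effect of the control by a sum of planar fronts, using a net of directions as in Mallein \cite{Ma}.

Let $\Sigma$ be a maximal $L^{-1/2}$-separated subset of the unit sphere. For $\theta\in\Sigma$ put $h_\theta=\frac12c_0L\operatorname{dist}(\theta,\Theta)^2$ in the nondegenerate case, and $h_\theta=0$ otherwise. Set
\[
\Lambda=1+\sum_{\theta\in\Sigma}e^{-3h_\theta/4}.
\]
In general $\Lambda\le CL^{(d-1)/2}$. In the nondegenerate case $\Lambda\le C$, because for $j\ge1$ only $O(j^{d-1})$ points of $\Sigma$ lie within distance $jL^{-1/2}$ of $\Theta$.

For $y\in\partial(L\Omega)$, choose $\theta\in\Sigma$ within distance $L^{-1/2}$ of $y/|y|$. Then
\[
y\cdot\theta\ge|y|\Big(1-\frac1{2L}\Big)\ge RL+h_\theta-C_2 .
\]
Let $v_0\le0$ and let the control be arbitrary. If $y_0\in L\Omega$ has distance at least $1$ from the boundary, the supersolution $1+(4d+24)(1-|y-y_0|^2)^{-2}$ shows that $v(y_0,t)\le K_d:=4d+25$. The supersolution
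\[
\bar w(y,t)=2K_d\sum_{\theta\in\Sigma}W(RL+h_\theta-C_2-1-y\cdot\theta,\ t)
\]
is at least $K_d$ at distance $1$ from the boundary. So $v\le\bar w$ at all points of $L\Omega$ at distance at least $1$ from the boundary.

Now define $T$ by $m(T)=RL-\frac43\log\Lambda$. By (\ref{tails}), for $t\le T$,
\[
\bar w\le C\Lambda\, e^{\frac34(|y|-RL+m(t))}\le Ce^{\frac34(|y|-(T-t)/2)} .
\]
Since $(T+1)/4\le RL-1$, Lemma \ref{kaplan} applies with its second test function. This function satisfies $\chi(y,0)\ge cT^{-d/2}$ for $|y|\le\sqrt T$. Hence, for a large constant $C_3$, the datum $v_0=-C_3e^{-T}\mathbf 1_{\{|y|\le\sqrt T\}}$ blows up for every control. Its norm is at most
\[
C\Lambda^{2/3}L^{\frac d{2q}-\frac34}e^{-RL/2}.
\]
By (\ref{kpp}) and the two bounds on $\Lambda$, this proves (ii).
\end{proof}

\section{Examples}

Theorem \ref{main} locates the most dangerous perturbations. Their profile is $-g_\alpha$, which is concentrated at distance of order $\alpha^{-1/4}$ from the uncontrolled end. In contrast, fix $x_0\in(0,1)$ and any $K$. Data supported in $[x_0,1]$ with $\|u_0\|\le Kr_\alpha$ satisfy $\langle u_0,g_\alpha\rangle=o(r_\alpha)$, so they are all stabilized when $\alpha$ is large.

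If both ends of $(0,1)$ are controlled, Theorem \ref{multi} applies with $d=1$, $q=2$ and $R=\frac12$. The best radius is then of order $\beta^{-1}\alpha^{1/2}e^{-\sqrt\alpha/4}$, so the second control halves the exponent.

An ellipse with semi-axes $a>b$ is nondegenerate, because its curvature at the ends of the minor axis is $b/a^2<1/b$. With control on the whole boundary, its best radius in $L^2$ is of order $\beta^{-1}\alpha^{3/8}e^{-b\sqrt\alpha/2}$.

\section{Appendix}

We first transfer Bramson's theorem to fronts generated at a boundary.

\begin{lemma}\label{front}
There is a translate of $\phi$ for which (\ref{conv}) holds.
\end{lemma}

\begin{proof}
Fix $M>1$ and $\varepsilon>0$. Choose $x_0\ge1$ with $6x_0^{-2}\le\varepsilon$, and then $t_0$ with $W(x_0,t)\ge(1+\varepsilon)^{-1}$ for $t\ge t_0$. Let $\tilde W$ be the solution on $\mathbb R$ whose value at $t_0$ is $1$ for $x<x_0$ and $\min\{1,W_M(x,t_0)\}$ for $x\ge x_0$. Then $W\le\tilde W\le1$. By (\ref{WM}), the inequalities
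\[
(1+\varepsilon)^{-2}\tilde W\le W_M\le(1+\varepsilon)^2\tilde W
\]
hold on the parabolic boundary of $\{x>x_0,\ t>t_0\}$. By comparison they hold throughout this region.

The datum of $\tilde W$ has a Gaussian tail by (\ref{WM}), so (B) applies to it. Since $\varepsilon$ is arbitrary, $W_M(m(t)+\cdot,t)$ converges locally uniformly as $t\to\infty$. Its limit is a uniform limit of translates of $\phi$, and so is a translate $\phi(\cdot-x_M)$.

Put $h=\sqrt{6/(M-1)}$. For $M'\ge M$, (\ref{WM}) gives $W_{M'}(h,t)\le M$. Hence
\[
W_M(x,t)\le W_{M'}(x,t)\le W_M(x-h,t)\qquad(x\ge h).
\]
Thus $x_M\le x_{M'}\le x_M+h$, and $x_M$ has a finite limit as $M\to\infty$. The same inequalities give the joint limit in (\ref{conv}).
\end{proof}

The next lemma is Kaplan's blow-up argument \cite{Ka} in a shrinking region. Fern\'andez-Cara and Zuazua \cite{FZ} used a localized argument of this type to show that controls may be unable to prevent blow-up.

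Let $T\ge1$, $0\le t\le T$ and $\tau=T+1-t$. For real $k$, the function
\[
E_k(y,t)=\tau^{-1/2}\exp\Big(\frac{k^2}\tau-\frac{y^2}{4\tau}+\frac{iky}\tau\Big)
\]
solves the backward heat equation. We use one of the two choices
\begin{gather*}
Q=(0,\tfrac14),\qquad\chi=\operatorname{Im}E_{4\pi};\\
Q=\Big(-\frac1{4\sqrt d},\frac1{4\sqrt d}\Big)^d,\qquad\chi=\prod_{j=1}^d\operatorname{Re}E_{2\pi\sqrt d}(y_j,t).
\end{gather*}
In both cases $\chi_t+\Delta\chi=0$ and $\chi>0$ in $\tau Q$, and $\chi=0$ on the boundary of $\tau Q$. Its integral over $\tau Q$ is bounded in terms of $d$. We extend $\chi$ by zero.

\begin{lemma}\label{kaplan}
Let $v$ be a solution of (\ref{kpp}) that exists on $[0,T]$, in a domain containing $(T+1)Q$, and suppose that $(T+1)\overline Q$ does not meet the controlled boundary. Suppose that a supersolution $\bar w$ satisfies $\max\{v,0\}\le\bar w\le Be^{-3\tau/16}$ for $y\in\tau\overline Q$. Then $-\langle v_0,\chi(\cdot,0)\rangle\le Ce^{-T}$, where $C$ depends only on $B$ and $d$.
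\end{lemma}

\begin{proof}
The function $z=\bar w-v\ge0$ satisfies $z_t\ge\Delta z+(1-2\bar w)z+z^2$. Put $I=\langle z,\chi\rangle$. The boundary term $-\int z\,\partial_\nu\chi$ in Green's formula is nonnegative. With the Cauchy--Schwarz inequality we get
\[
I'\ge(1-2Be^{-3\tau/16})I+cI^2 .
\]
We may assume $I(0)>0$. Let $J(t)$ be the integral of the coefficient $1-2Be^{-3\tau/16}$ over $(0,t)$, so that $J(t)\ge t-C$. Then $(e^J/I)'\le-ce^J$, and hence $1/I(0)\ge c\int_0^Te^J\ge c'e^T$. Finally, $I(0)\ge-\langle v_0,\chi(\cdot,0)\rangle$.
\end{proof}

The last lemma adapts the boundedness and threshold arguments of Cazenave and Lions \cite{CL} and Lions \cite{Li}.

\begin{lemma}\label{dich}
Consider case (I), with $L>1$ fixed. If the solution with datum $v_0$ and control $1$ is global, then the solution with datum $v_0$ and control $L$ is global and converges to $p$.
\end{lemma}

\begin{proof}
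We first show that a global solution $v$ with a constant control $V$ is bounded for $t\ge1$. The function $h=Vy/L-v$ vanishes at both ends and is bounded below for $t\ge1$. It solves $h_t=h_{yy}+h^2+b_1(y)h+b_0(y)$ with smooth $b_0,b_1$. The energy
\[
\mathcal E=\int_0^L\big(\tfrac12h_y^2-\tfrac13h^3-\tfrac12b_1h^2-b_0h\big)dy
\]
is nonincreasing. Thus, for $t\ge1$,
\[
\frac12\frac d{dt}\|h\|^2=-2\mathcal E+\frac13\int h^3-\int b_0h\ge c\|h\|^3-C .
\]
Since $h$ is global, $\|h\|$ is bounded. By smoothing, the orbit for $t\ge1$ is relatively compact in $C^1$. By LaSalle's principle, its limit points are steady states.

Now let $\underline v\le v\le\bar v$ be the solutions whose data and controls are $(v_0,1)$, $(v_0,L)$ and $(|v_0|,L)$. All three are global. Since $\bar v\ge0$, it converges to $p$. Along a subsequence of any sequence of times tending to infinity, $\underline v$ and $v$ converge to steady states $p_1\le p_2\le p$.

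Put $k=p_2-p_1$ and $l=p-p_2$. Both are nonnegative and vanish at $0$, while $k(L)=L-1$ and $l(L)=0$. Their equations give $l''k-k''l=(k+l)kl$, so
\[
\int_0^L(k+l)kl\,dy=(L-1)\,l'(L)\le0 .
\]
The function $k$ is a nontrivial nonnegative solution of a linear homogeneous second-order equation, so $k>0$ in $(0,L)$. Hence $l=0$, and $p$ is the only limit point of $v$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} F. Ancona and A. Bressan, Patchy vector fields and asymptotic stabilization, ESAIM Control Optim. Calc. Var. 4 (1999).
\bibitem{Ba} V. Barbu, Boundary stabilization of equilibrium solutions to parabolic equations, IEEE Trans. Automat. Control 58 (2013).
\bibitem{BMWK} M. C. Belhadjoudja, M. Maghenem, E. Witrant and M. Krstic, Stabilization of quasilinear parabolic equations by cubic feedback at boundary with estimated region of attraction, arXiv:2506.18634.
\bibitem{Br} M. Bramson, Convergence of solutions of the Kolmogorov equation to travelling waves, Mem. Amer. Math. Soc. 44 (1983), no. 285.
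\bibitem{CL} T. Cazenave and P.-L. Lions, Solutions globales d'\'equations de la chaleur semi lin\'eaires, Comm. Partial Differential Equations 9 (1984).
\bibitem{CT} J.-M. Coron and E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, SIAM J. Control Optim. 43 (2004).
\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000).
\bibitem{GH} R. O. Grigoriev and A. Handel, Nonnormality and the localized control of extended systems, arXiv:nlin/0207023; Spectral theory for the failure of linear control in a nonlinear stochastic system, arXiv:nlin/0209060.
\bibitem{Ka} S. Kaplan, On the growth of solutions of quasi-linear parabolic equations, Comm. Pure Appl. Math. 16 (1963).
\bibitem{KK} I. Karafyllis and M. Krstic, Global stabilization of a class of nonlinear reaction-diffusion PDEs by boundary feedback, arXiv:1903.10449.
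\bibitem{KF} R. Katz and E. Fridman, Global stabilization of a 1D semilinear heat equation via modal decomposition and direct Lyapunov approach, Automatica 149 (2023), 110809.
\bibitem{KPP} A. Kolmogorov, I. Petrovsky and N. Piskunov, \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique, Bull. Univ. \'Etat Moscou S\'er. A 1 (1937).
\bibitem{LB} K. Le Balc'h, Global null-controllability and nonnegative-controllability of slightly superlinear heat equations, J. Math. Pures Appl. 135 (2020).
\bibitem{Li} P.-L. Lions, Asymptotic behavior of some nonlinear heat equations, Physica D 5 (1982).
\bibitem{LHM} H. Liu, P. Hu and I. Munteanu, Boundary feedback stabilization of Fisher's equation, Systems Control Lett. 97 (2016), 55--60; arXiv:1604.07916.
\bibitem{LW} Q. L\"u and Y. Wang, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.
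\bibitem{Ma} B. Mallein, Maximal displacement in the $d$-dimensional branching Brownian motion, Electron. Commun. Probab. 20 (2015).
\bibitem{Mu} I. Munteanu, Stabilization of parabolic semilinear equations, arXiv:1501.05737.
\bibitem{PTZ} C. Pouchol, E. Tr\'elat and E. Zuazua, Phase portrait control for 1D monostable and bistable reaction-diffusion equations, arXiv:1805.10786.
\bibitem{QS} P. Quittner and Ph. Souplet, Superlinear Parabolic Problems, 2nd ed., Birkh\"auser, 2019.
\bibitem{Tr} R. Triggiani, Boundary feedback stabilizability of parabolic equations, Appl. Math. Optim. 6 (1980).
\bibitem{XXZ} S. Xiang, Y. Xiao and C. Zhang, Quantitative rapid boundary stabilization via modal decomposition and its application to the Allen--Cahn equation, arXiv:2607.03031.
\bibitem{XZ} Y. Xiao and C. Zhang, Rapid boundary stabilization of 1D nonlinear parabolic equations, arXiv:2510.03740.
\bibitem{Yu} X. Yu, C. Xu and J. Chu, Local exponential stabilization of Fisher's equation using the backstepping technique, Systems Control Lett. 74 (2014).
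\end{thebibliography}
\end{document}
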